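# A hidden slow variable in the Faber–Schauder expansion of diffusion bridges

Claude

*Autonomous unpublished manuscript*

### Abstract

The Faber–Schauder coefficients of a Brownian bridge are independent standard normal variables, which makes them attractive coordinates for sampling other diffusion bridges. We ask whether they remain good coordinates over a long horizon $T$ when the drift is periodic. Their covariance stays bounded. Nevertheless, for every smooth non-constant periodic drift, their Poincaré constant is of exact order $T^2$, even if the coarse coefficients are given exponentially large mobilities. The cause is a variable that tracks the path but hardly responds to any coarse coefficient. We then determine the cost of the subsampled Zig-Zag sampler in this basis. An effective sample of the midpoint costs order $T^{7/2}$ with unit speeds, and order $T^3\log^2T$ with the best possible speeds.

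***Keywords:*** *diffusion bridge, Faber–Schauder basis, Poincaré inequality, preconditioning, Zig-Zag sampler, asymptotic variance*

## 1 Introduction

Consider the diffusion
$$dX_t=b(X_t)\,dt+dW_t,\qquad X_0=u,$$
conditioned on $X_T=v$. Throughout, $b$ is smooth, $2\pi$-periodic and non-constant. Relative to the Brownian bridge, the conditioned law has density proportional to
$$\exp\Big(-\int_0^TV(X_t)\,dt\Big),\qquad V=\tfrac12(b^2+b').$$
The function $V$ is non-constant, because a scalar autonomous equation $b'=\text{const}-b^2$ has no non-constant periodic solution.

Bierkens, Grazzi, van der Meulen and Schauer (2021), hereafter BGMS, expand the bridge in the Faber–Schauder basis and apply the Zig-Zag sampler of Bierkens, Fearnhead and Roberts (2019) to the coefficients. Their benchmark is $b=\alpha\sin$. They observe that the departure from normality is concentrated in the coarse coefficients, and they ask how the speeds of the different levels should be chosen. This suggests a question about the coefficients themselves. *Does their law remain as easy to explore as a Gaussian when $T$ grows, at least if the coarse coefficients are moved fast enough?* We show that it does not.

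The convergence results we know for samplers built on a Gaussian reference measure concern a fixed target, and hence a fixed horizon. Examples are Hairer, Stuart and Voss (2007), Hairer, Stuart and Vollmer (2014) and Dobson and Bierkens (2023). The perturbation lemma of Holley and Stroock (1987) bounds our Poincaré constant by $e^{CT}$. Growth in $T$ has been studied for other algorithms. Mider, Jenkins, Pollock and Roberts (2020) prove a cubic cost for blocked sampling of Brownian bridges and observe it numerically for a sine drift. Blanchet, Jin and Liu (2026) construct exact bridge samplers with polynomial cost.

The closest precursor of our lower bounds comes from lattice field theory. Grabenstein and Pinn (1992) used an approximate formula for acceptance rates, checked on the two-dimensional sine-Gordon model among others, to predict when multigrid Monte Carlo fails to remove critical slowing down. Their criterion is the stiffness of individual coarse moves. The obstruction found here survives when that stiffness is compensated by any polynomial increase in speed.

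### 1.1 Approach

The coefficients supported in a dyadic interval determine the path there up to an affine function. For a Brownian bridge they say nothing about that function. With a periodic drift the path prefers certain values modulo $2\pi$, so these coefficients reveal its phase, with an error probability exponentially small in the length of the interval. We chain such phase estimates through all dyadic scales. The result differs from $X_t$ by order one, but its derivatives are concentrated on the fine coefficients near $t$.

### 1.2 Contributions of the paper

(a) We construct this slow variable (Theorem 3.1).

(b) We show that the Poincaré constant of the coefficients has order $T^2$, although linear functionals satisfy the inequality with a bounded constant (Theorem 4.1). This holds for the exact bridge, with no smallness condition on $b$.

(c) We prove matching upper and lower bounds for the BGMS sampler, without added refreshment (Theorem 5.2). Unit speeds give cost $T^{7/2}$. The optimum over all speeds is $T^3\log^2T$, and it is attained when the speed at level $i$ is proportional to $2^{i/2}$.

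### 1.3 Outline

Section 2 collects notation and estimates for the bridge on a grid. Sections 3, 4 and 5 prove (a), (b) and (c), and Section 6 concludes. Two functional inequalities are proved in the appendices.

## 2 Preliminaries

All statements concern sufficiently large $T$, with $b,u,v$ fixed. Positive constants $c,C$ do not depend on $T$ or on any index, and $A\asymp B$ means $cB\le A\le CB$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the target law.

### 2.1 Notation for the Faber–Schauder basis

The coefficient $\xi_{i,j}$, $0\le j<2^i$, multiplies a tent function with support of length $T2^{-i}$ and height $\frac12\sqrt{T2^{-i}}$. Given a level $N$, put
$$n=2^{N+1},\qquad h=T/n,\qquad x_j=X_{jh}.$$
Each tent of level at most $N$ peaks at its own node $k\in\{1,\dots,n-1\}$, and we label its coefficient $\xi_k$. In units of $h$, this tent is $\frac12\sqrt{h\ell_k}\,\Lambda_k$, where
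$$\Lambda_k(t)=(1-2|t-k|/\ell_k)^+$$
and $\ell_k/2$ is the largest power of two dividing $k$. Its support $S_k$ has length $\ell_k$. Exactly $n/\ell$ nodes have $\ell_k=\ell$, for $\ell=2,4,\dots,n$.

Writing $\partial_j=\partial/\partial x_j$, we have
$$\frac{\partial}{\partial\xi_k}=\tfrac12\sqrt{h\ell_k}\,D_k,\qquad D_k=\sum_j\Lambda_k(j)\,\partial_j .$$
The vector $(\xi_k)$ is obtained from the increments $h^{-1/2}(x_j-x_{j-1})$ by the Haar matrix, whose rows are orthonormal.

### 2.2 The law of the grid values

We consider two targets.

- For the *exact bridge* all coefficients are kept, and $N$ is chosen so that $1\le h<2$.
- For the *truncated bridge* of BGMS, only levels up to $N$ are kept and the path is linear between nodes. Here $h$ is fixed as $T\to\infty$, and constants may depend on it.

**Assumption 2.1.** For the truncated bridge, $h^2\|V''\|_\infty<3\tanh\big(h(\max V-\min V)\big)$.

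This holds for all small $h$. For $b=0.7\sin$, the example of BGMS, it holds for all $h\le1$.

In both cases $x=(x_1,\dots,x_{n-1})$ has a law $\mu$ with density proportional to
$$e^{-\psi(x)}=\prod_{j=1}^nK(x_{j-1},x_j),\qquad K(x,y)=e^{-(x-y)^2/(2h)-\mathcal W(x,y)} .$$
For the truncated bridge, $\mathcal W(x,y)=h\int_0^1V(x+t(y-x))\,dt$. For the exact bridge, $e^{-\mathcal W(x,y)}$ is the mean of $e^{-\int_0^hV}$ along a Brownian bridge from $x$ to $y$. In either case $\mathcal W$ is symmetric and is bounded together with all its derivatives. It is also *periodic*, meaning invariant under $(x,y)\mapsto(x+2\pi,y+2\pi)$.

Let $\varphi>0$ be the periodic Perron eigenfunction, so that $\int K(x,y)\varphi(y)\,dy=\varrho\,\varphi(x)$.

**Lemma 2.2.** *We have $\partial_x\partial_y\log K\ge0$, and $\varphi$ is not constant.*

*Proof.* For the exact bridge, $K$ equals the transition density of $X$ up to factors depending on one variable each. Transition densities of scalar diffusions are totally positive (Karlin and McGregor 1959), which gives the first claim. The function $\varphi$ is the periodic ground state of $-\frac12\partial^2+V$. It is therefore non-constant and independent of $h$.

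For the truncated bridge, put $\epsilon=h^2\|V''\|_\infty/3<1$. Then $\partial_x\partial_y\mathcal W\le h\|V''\|_\infty/6<1/h$. By Taylor's formula, $(2\pi h)^{-1/2}\int K(x,y)\,dy$ is at most $e^{-h\max V}(1-\epsilon)^{-1/2}$ at a maximiser of $V$, and at least $e^{-h\min V}(1+\epsilon)^{-1/2}$ at a minimiser. Assumption 2.1 makes the first number smaller, so constants are not eigenfunctions. ∎

Let $\mathbf P$ be the law of the Markov chain started at $u$ with transition density
$$P(x,y)=\frac{K(x,y)\varphi(y)}{\varrho\,\varphi(x)} .$$
Then $\mu$ is $\mathbf P$ conditioned on $x_n=v$. Modulo $2\pi$, the transition density is bounded above and below. Two copies of the chain can thus be coupled to agree modulo $2\pi$ after $m$ steps, except with probability $Ce^{-cm}$ (Doeblin's coupling).

The invariant law $\nu\propto\varphi^2$ on the circle is not uniform. We fix an integer $q\geq1$ with
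$$\hat\nu:=\int e^{\mathrm iqx}\,\nu(dx)\ne0 .$$
Call a periodic function $f(x,y)$ *centred* if its mean under $\nu(dx)P(x,y)\,dy$ vanishes. Since $K$ is symmetric, this notion is unchanged by swapping the arguments. In particular $y-x$ is centred.

**Lemma 2.3.**

(a) *On events determined by $(x_j)_{j\le3n/4}$, we have $\mu\le C\,\mathbf P$.*

(b) *If the $f_j$ are periodic and centred, with $|f_j(x,y)|\le d_j(1+|x-y|)$, then*
$$\Big\|\sum_jf_j(x_{j-1},x_j)\Big\|^2\le C\sum_jd_j^2 .$$

(c) *We have $\operatorname{Var}x_{n/2}\asymp n$. There is $\delta\in(0,1/8]$ such that $\operatorname{Cov}(x_{n/2},x_a)\ge cn$ for every node $a$ in $I:=\{a:|a-n/2|\le\delta n\}$.*

*Proof.* For the unconditioned chain, from any starting point, $|\mathbf E[f_j\mid x_0,\dots,x_i]|\le Cd_je^{-c(j-i)}$ when $i<j$. Expanding the square proves the bound in (b) for that chain.

We next show that
$$\sup P^m\le Cm^{-1/2},\qquad P^n(u,v)\ge cn^{-1/2}. \tag{1}$$
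For $x,y\in[0,2\pi)$ and $|t|\le\pi$, let $P_t(x,y)=\sum_{j\in\mathbb Z}P(x,y+2\pi j)e^{\mathrm ijt}$. The terms $j=0,1$ each carry a fixed fraction of $P_0$, so $|P_t|\le(1-ct^2)P_0$. Composing $m$ times and inverting the Fourier series gives the first bound.

For the second, put $\rho(z)=\int_0^1P^{n/2-1}(x,z)\,dx$. This probability density has second moment at most $Cn$, so $\int\rho^2\ge cn^{-1/2}$. Since $P^m(z,y)\asymp P^m(y,z)$,
$$P^n(u,v)\ge c\int_0^1\!\!\int_0^1P^{n-2}(x,y)\,dx\,dy\ge c\int\rho^2 .$$

The density of $\mu$ relative to $\mathbf P$ in (a) is $P^{n/4}(x_{3n/4},v)/P^n(u,v)$, which is bounded by (1). For (b), split the sum at $n/2$. Apply (a) to the first half, and to the second half after reversing time.

By (1), the density of $x_{n/2}$ is at most $Cn^{-1/2}$, so its variance is at least $cn$. By (b), $\|x_a-x_{a'}\|^2\le C|a-a'|$. These two facts and Cauchy–Schwarz give (c). ∎

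## 3 A slow variable

The derivative of $x_{n/2}$ with respect to $\xi_{0,0}$ is $\sqrt T/2$. A correction of order one removes almost all of this dependence, and does the same at every other coarse level.

**Theorem 3.1.** *For each $a\in I$ there is a smooth function $y_a(x)$ with bounded derivatives such that $\|y_a-x_a\|\le C$ and, for all nodes $j,k$,*
$$\|D_ky_a\|+\|\partial_jD_ky_a\|\le Ce^{-c(\ell_k+|k-a|)} .$$

*Proof. Step 1: estimators of the phase.* For $L=4,8,\dots,n/8$, choose a dyadic interval $B_L$ of length $L$ containing $a$, and put $M=L/4$. Let $s$ and $t$ both range over $\{1,\dots,M\}$, or both over $\{-M,\dots,-1\}$, with the sign chosen so that $a+s+t\in B_L$. Define
$$Z_L=\frac1{|\hat\nu|^2\,\overline{\hat\nu}\,M^2}\sum_{s,t}\exp\big(\mathrm iq\,(x_a-x_{a+s}-x_{a+t}+x_{a+s+t})\big).$$
The average over parallelograms is borrowed from the uniformity norms of Gowers (2001). At the top scale set $Z_{n/4}=e^{\mathrm iqx_a}$.

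Adding an affine function to $x$ on $B_L$ leaves $Z_L$ unchanged. The tent $\Lambda_k$ is affine on $B_L$ unless $S_k\subset B_L$. Consequently
$$D_kZ_L\equiv0\quad\text{if }\ \ell_k+|k-a|>8L . \tag{2}$$
For $L=n/4$ this is vacuous. The functions $Z_L$, $D_kZ_L$, $\partial_jZ_L$ and $\partial_jD_kZ_L$ are all bounded by $C$.

*Step 2: accuracy.* Call $L$ *good* if $A_L:=Z_Le^{-\mathrm iqx_a}$ satisfies $|A_L-1|<1/5$. The top scale is always good.

Under $\mathbf P$, the $(s,t)$ term of the average $A_L$ has mean $1+O(e^{-c\min(|s|,|t|,|s-t|)})$. Thus $\mathbf EA_L=1+O(1/M)$. The variable $A_L$ depends on $2M$ consecutive values of the chain modulo $2\pi$, and changing one of them changes it by at most $C/M$. By Doeblin's coupling, the increments of its Doob martingale are also at most $C/M$. The Azuma–Hoeffding inequality and Lemma 2.3(a) give $\mu(L\text{ is not good})\le Ce^{-cL}$.

Let $L^*$ be the smallest scale such that every scale $L\ge L^*$ is good. A union bound gives
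$$\mu(L^*>L)\le Ce^{-cL}. \tag{3}$$

*Step 3: chaining.* Let $\chi:\mathbb C\to\mathbb R$ be smooth and compactly supported, and equal to the principal argument on $\{|z-1|\le1/2\}$. Set
$$y_a=x_a+\frac1q\sum_{L\le n/8}\chi\big(Z_L\overline{Z_{2L}}\big).$$
If $L$ and $2L$ are good, the corresponding term equals $\arg A_L-\arg A_{2L}$.

Fix a point $x$ and its value of $L^*$. Goodness is an open condition, so in a neighbourhood of this point the sum over $L\ge L^*$ telescopes:
$$q\,y_a=\big(qx_a+\arg A_{L^*}\big)+\sum_{L<L^*}\chi\big(Z_L\overline{Z_{2L}}\big).$$
It follows that $|y_a-x_a|\le C\log L^*$. The bracket is a smooth branch of $\arg Z_{L^*}$, and $|Z_{L^*}|>4/5$. Locally, therefore, $y_a$ is a function of $Z_4,\dots,Z_{L^*}$ alone, and (2) gives
$$|D_ky_a|+|\partial_jD_ky_a|\le C\log L^*\;\mathbf 1\{8L^*\ge\ell_k+|k-a|\}.$$
Take $L^2$ norms and use (3). ∎

**Remark 3.2.** No such variable exists for the Brownian bridge, where the Gaussian Poincaré inequality would give $\operatorname{Var}y_a\le C$. Here the nearby fine coefficients typically determine $y_a$ only up to a multiple of $2\pi/q$. That multiple carries a variance of order $T$, and derivatives do not detect it.

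We will use the sum $F_*=\sum_{a\in I}y_a$. By Theorem 3.1 and Lemma 2.3(c),
$$\operatorname{Cov}(x_{n/2},F_*)\ge cn^2,\qquad \|D_kF_*\|+\max_j\|\partial_jD_kF_*\|\le Ce^{-c\ell_k}. \tag{4}$$

## 4 The Poincaré constant of the coefficients

Given mobilities $m_{i,j}>0$, let $C_P(m)$ be the smallest constant such that
$$\operatorname{Var}f\le C_P(m)\sum_{i,j}m_{i,j}\Big\|\frac{\partial f}{\partial\xi_{i,j}}\Big\|^2$$
for all smooth Lipschitz functions $f$ of finitely many coefficients. This is the relaxation time of the Langevin diffusion with these mobilities. For $m\equiv1$ the sum is the Cameron–Martin Dirichlet form, which does not depend on the choice of basis.

**Theorem 4.1.** *The following hold for the exact bridge and for the truncated bridge.*

(a) *Linear functionals satisfy $\operatorname{Var}\big(\sum a_{i,j}\xi_{i,j}\big)\le C\sum a_{i,j}^2$.*

(b) *There is $c_0>0$ such that $C_P(m)\asymp T^2$, uniformly over all mobilities with*
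$$1\le m_{i,j}\le\exp(c_0T2^{-i}).$$

The upper bound rests on an inequality for the grid values, proved in Appendix A.

**Proposition 4.2.** *For $f\in H^1(\mu)$,*
$$\operatorname{Var}f\le Cn\Big(\sum_j\|\partial_jf\|\Big)^2 .$$

*Proof of Theorem 4.1.* For the exact bridge, let $\eta_j$ collect the coefficients supported in the $j$th grid cell. For the truncated bridge these variables are absent. Given $x$, the $\eta_j$ are independent, and each has a density relative to standard Gaussian measure that lies between $c$ and $C$. The Gaussian Poincaré inequality, bounded perturbation and tensorisation give
$$\mathbb E\operatorname{Var}(f\mid x)\le C\,\mathbb E|\nabla_\eta f|^2 . \tag{5}$$

(a) If $f=\sum a_{i,j}\xi_{i,j}$, then $\mathbb E[f\mid x]$ is a linear combination of the increments of $x$, plus one bounded periodic function for each cell. After centring, it has the form in Lemma 2.3(b), with $\sum d_j^2\le C\sum a_{i,j}^2$. Combine that lemma with (5).

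(b) By (4) and Cauchy–Schwarz, $\operatorname{Var}F_*\ge cn^3$. For small $c_0$, the Dirichlet form of $F_*$ is at most
$$C\sum_k\ell_ke^{c_0h\ell_k-2c\ell_k}\le Cn .$$
Hence $C_P(m)\ge cn^2$.

For the upper bound it suffices to take $m\equiv1$. Put $\bar f=\mathbb E[f\mid x]$. Then
$$\partial_j\bar f=\mathbb E[\partial_jf\mid x]-\operatorname{Cov}(f,\zeta_j+\zeta_j'\mid x),$$
where, given $x$, the variables $\zeta_j$ and $\zeta'_j$ are bounded functions of $\eta_j$ and $\eta_{j+1}$ respectively. By conditional independence and Bessel's inequality, the squared covariances sum to at most $C\operatorname{Var}(f\mid x)$. The Haar representation gives $\sum_j(\partial_jf)^2\le4h^{-1}\sum_k(\partial f/\partial\xi_k)^2$. Finally, Proposition 4.2 gives $\operatorname{Var}\bar f\le Cn^2\sum_j\|\partial_j\bar f\|^2$. Together with (5), these bounds yield $C_P(1)\le Cn^2$. ∎

**Remark 4.3.** By (a), the covariance matrix of the coefficients is at most $C$ times the identity. Preconditioning the Langevin diffusion with the true covariance therefore also leaves a relaxation time of at least $cT^2$.

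## 5 Scaling of the Zig-Zag sampler for large $T$

### 5.1 The sampler and its cost

This section concerns the truncated bridge. Coefficient $\xi_k$ moves with velocity $\sigma_k\theta_k$, where $\theta_k>0$ is fixed and $\sigma_k=\pm1$. With $U$ uniform on $S_k$ and $\gamma_k=\frac12(h\ell_k)^{3/2}$, the BGMS estimator of $\partial\psi/\partial\xi_k$ is
$$\tilde\psi_k=\xi_k+\gamma_k\Lambda_k(U)V'(X_{hU}).$$
The sign $\sigma_k$ flips at rate $\lambda_k=\theta_k\mathbb E_U(\sigma_k\tilde\psi_k)^+$. Flips are obtained by thinning proposals of rate $\theta_k(\gamma_k\bar V+(\sigma_k\xi_k)^+)$, for a fixed $\bar V\ge\|V'\|_\infty$. Each proposal needs one evaluation of $V'$.

We run the process in stationarity. Since $\|\xi_k\|\le C$ by Lemma 2.3(b), the mean number of proposals per unit time is
$$\mathcal R\asymp\sum_k\theta_k\ell_k^{3/2}.$$
The autocorrelation time of a function $f$ is
$$\tau(f)=\lim_{t\to\infty}\frac{\operatorname{Var}\int_0^tf(x(s))\,ds}{t\operatorname{Var}f}.$$
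Our upper bounds hold for the limit superior and our lower bounds for the limit inferior. The *cost per effective sample* is $\mathcal R\,\tau(f)$.

**Assumption 5.1.** The functions $V'$ and $V''$ have no common zero.

For $b=\alpha\sin$ with $\alpha>0$, this excludes only $\alpha=1/2$.

**Theorem 5.2.** *Let Assumptions 2.1 and 5.1 hold.*

(a) *Let $\theta_k=\ell_k^{-\beta}$, and allow constants to depend on $\beta$. For every real $\beta$ we have $\tau(X_{T/2})\ge cT^2$. For every non-constant linear functional $f$,*
$$\tau(f)\le CT^2\ \text{ if }|\beta|<\tfrac12,\qquad \tau(f)\le CT^2\log T\ \text{ if }\beta=\tfrac12 .$$

(b) *For all speeds, even ones depending on $T$, we have $\mathcal R\,\tau(X_{T/2})\ge cT^3\log^2T$.*

*In particular, the cost per effective sample of the midpoint has order $T^{7/2}$ for unit speeds, and the optimal order $T^3\log^2T$ for $\beta=1/2$.*

The last sentence follows because $\mathcal R\asymp T^{3/2}$ for $\beta=0$ and $\mathcal R\asymp T\log T$ for $\beta=1/2$.

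**Remark 5.3.** At unit speed, $\xi_{0,0}$ has a spread of order one and flips at a rate of order $T^{3/2}$. Treating it as a random walk would predict $\tau\asymp T^{3/2}$. The slow variable adds a factor $\sqrt T$ to this prediction.

### 5.2 Two lemmas

Put
$$r_k=\theta_k\mathbb E_U|\tilde\psi_k|,\qquad \bar r_k=\theta_k\ell_k^{3/2},\qquad w_k=\theta_k\ell_k^{-1/2},\qquad s_k=\tfrac12\theta_k\sqrt{h\ell_k}.$$
Then $s_k^2\asymp w_k\bar r_k$ and $\lambda_k=\frac12(r_k+\sigma_ks_kD_k\psi)$. Let $\Delta_kY$ be the change in $Y(x,\sigma)$ when $\sigma_k$ flips. The generator and its symmetric part are
$$\mathcal L=\sum_k(\sigma_ks_kD_k+\lambda_k\Delta_k),\qquad \mathcal S=\tfrac12\sum_kr_k\Delta_k .$$
The operator $\mathcal S$ multiplies $\prod_{k\in A}\sigma_k$ by $-\sum_{k\in A}r_k$. Write $\mathcal D(Y)=\frac14\sum_k\mathbb E[r_k(\Delta_kY)^2]$, with independent uniform signs.

Call $y(x)$ *regular* if $ye^{-\psi/2}$ is a Schwartz function. With $\partial_j^*=-\partial_j+\partial_j\psi$, regular functions satisfy
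$$\langle\partial_i^*y,\partial_j^*z\rangle=\langle\partial_jy,\partial_iz\rangle+\langle y,\psi_{ij}z\rangle. \tag{6}$$
The derivatives $\psi_{ij}$ and $\psi_{ijp}$ are bounded, and vanish unless all their indices are within distance one of each other.

The first lemma uses the forward–backward martingale decomposition of Lyons and Zheng (1988), and the reversal symmetry studied by Andrieu and Livingstone (2021).

**Lemma 5.4.** *If $\mathcal D(Y)<\infty$, then $\mathbb E\big(\int_0^t\mathcal SY\big)^2\le2t\,\mathcal D(Y)$. For regular $f$ and $F$,*
$$\tau(f)\operatorname{Var}f\ \ge\ \frac{2\operatorname{Cov}(f,F)^2}{\sum_ks_k^2\,\mathbb E[(D_kF)^2/r_k]} .$$

*Proof.* A stationary trajectory on $[0,t]$ with flips $k_1,k_2,\dots$ at times $t_1<t_2<\cdots$ has density proportional to
$$\exp\Big(-\tfrac12\psi(x(0))-\tfrac12\psi(x(t))-\tfrac12\int_0^t\sum_kr_k\Big)\prod_i\lambda_{k_i}\big(x(t_i),\sigma(t_i-)\big).$$
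Since $\lambda_k$ depends on $\sigma$ only through $\sigma_k$, this is unchanged when time and all signs are reversed. The time-reversed process therefore has flip rates $r_k-\lambda_k$.

Let $M_t$ be the compensated sum of the jumps of $Y$ on $[0,t]$, and let $M_t^*$ be its analogue for the process run backwards from $t$. Both have second moment $2t\mathcal D(Y)$. Moreover $M^*_t$ has mean zero given the state at time $t$. The jumps cancel in the sum, so
$$M_t+M_t^*=-2\int_0^t\mathcal SY .$$
This gives the first claim.

For the second, centre $f$ and take $Y=\sum_k\sigma_ks_kD_kF/r_k$. Then $\mathcal D(Y)$ is the denominator in the statement, which we may assume finite. Writing $F_s=F(x(s))$, we have $M_s+M_s^*=2(F_s-F_0)$. For $s\le t$,
$$\mathbb E[f_s(M_t+2F_0)]=\mathbb E[f_s(M_s+2F_0)]=\mathbb E[f_s(2F_s-M_s^*)]=2\operatorname{Cov}(f,F).$$
Integrate over $s\in[0,t]$, apply Cauchy–Schwarz and let $t\to\infty$. ∎

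Without refreshment, $r_k$ can vanish. The next lemma, proved in Appendix B, controls the effect of its zeros.

**Lemma 5.5.** *For regular $y$ and every $k$,*
$$\bar r_k\,\mathbb E[y^2/r_k]\le C\Big(\|y\|^2+\max_{j:\,\ell_j\le4}\|\partial_jy\|^2\Big).$$

### 5.3 Lower bounds

The two lemmas and Lemma 2.3(c) give, for every regular $F$,
$$\tau(X_{T/2})\ge\frac{c\operatorname{Cov}(x_{n/2},F)^2}{n\sum_kw_k\big(\|D_kF\|^2+\max_j\|\partial_jD_kF\|^2\big)} . \tag{7}$$
For $\theta_k=\ell_k^{-\beta}$, take $F=F_*$. By (4), the sum in the denominator is at most $Cn$ and the numerator is at least $cn^4$. This proves the lower bound in Theorem 5.2(a).

For (b), let $G$ be a primitive of $1-\operatorname{Re}(e^{\mathrm iqx}/\hat\nu)$. Then $G(x)-x$ is bounded and $\int G'\,d\nu=0$. Put
$$a_j=\sum_kw_k\Lambda_k(j)^2,\qquad F=\sum_{j\in I}\frac{G(x_j)}{a_j},\qquad \Sigma=\sum_{j\in I}\frac1{a_j}.$$
By Lemma 2.3(b), the bracket in (7) is at most $C\sum_{j\in I}\Lambda_k(j)^2/a_j^2$. The denominator is therefore at most $Cn\Sigma$. By Lemma 2.3(c), $\operatorname{Cov}(x_{n/2},F)\ge cn\Sigma$. Hence $\tau(X_{T/2})\ge cn\Sigma$.

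The sum of $\ell_j^2$ over the interior nodes of $S_k$ is at most $2\ell_k^2$. Thus $\sum_ja_j\ell_j^2\le2\sum_kw_k\ell_k^2\le C\mathcal R$. By Cauchy–Schwarz,
$$\mathcal R\,\tau(X_{T/2})\ge cn\Big(\sum_{j\in I}\ell_j\Big)^2 .$$
Each dyadic length $2\le\ell\le\delta n$ contributes at least $\delta n$ to the last sum. This proves (b). ∎

### 5.4 Upper bounds

Let $-1/2<\beta\le1/2$. Then $\bar r_k\ge1$, and $w_k=\ell_k^{-\beta-1/2}\le1$ decreases geometrically along dyadic lengths. Put
$$\kappa=n\sum_jw_j^{-1},\qquad \mathcal E(y)=\sum_jw_j\|\partial_jy\|^2,\qquad \|y\|_+^2=\|y\|^2+\mathcal E(y).$$
We have $\kappa\asymp n^2$ for $\beta<1/2$, and $\kappa\asymp n^2\log n$ for $\beta=1/2$. It remains to prove $\tau(f)\le C\kappa$ for affine $f$ with mean zero and variance one.

*Step 1: a Poisson equation on the grid.* Proposition 4.2 and Cauchy–Schwarz give $\operatorname{Var}y\le C\kappa\,\mathcal E(y)$. So, with $H=\sum_jw_j\partial_j^*\partial_j$, the equation $Hg=f$ has a solution with $\mathcal E(g)\le C\kappa$.

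This solution is regular. Indeed, conjugation by $e^{-\psi/2}$ turns $H$ into a harmonic oscillator plus a potential that grows at most linearly, as do all its derivatives. In the oscillator's Sobolev scale, this potential loses one order and the inverse of the oscillator gains two. Iterating shows that $ge^{-\psi/2}$ is a Schwartz function.

Write $g_j=\partial_jg$, $g_{ij}=\partial_i\partial_jg$ and $J_j=w_jg_j$, so that $f=\sum_j\partial_j^*J_j$.

*Step 2: the Hessian of $g$ is concentrated near the diagonal.* With $\rho_{ij}=w_iw_j(1+(i-j)^2)$, we claim that
$$\sum_{i,j}\rho_{ij}\|g_{ij}\|_+^2\le C\kappa . \tag{8}$$
By (6), the Gram matrix of the functions $\partial_j^*J_j$ is
$$B_{ij}=w_iw_j\|g_{ij}\|^2+\langle J_i,\psi_{ij}J_j\rangle .$$
Its entries sum to $\|f\|^2=1$. Since it is positive semidefinite, $\sum B_{ij}\cos\frac{i-j}n\ge0$, and hence
$$\sum_{i,j}\Big(1-\cos\frac{i-j}n\Big)B_{ij}\le1 .$$
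The terms $\langle J_i,\psi_{ij}J_j\rangle$ vanish for $|i-j|>1$, and their absolute values sum to at most $C\kappa$. Using $1-\cos z\asymp z^2$ on $[-1,1]$, we obtain
$$\sum_{i,j}\rho_{ij}\|g_{ij}\|^2\le C(n^2+\kappa)\le C\kappa .$$

Now differentiate $Hg=f$ twice. Since $f$ is affine, pairing the result with $g_{ij}$ gives
$$\mathcal E(g_{ij})=-\sum_pw_p\big\langle g_{ij},\ \psi_{jp}g_{ip}+\psi_{ip}g_{jp}+\psi_{ijp}g_p\big\rangle .$$
For $|j-p|\le1$ we have $\rho_{ij}w_p\le C\sqrt{\rho_{ij}\rho_{ip}}$. For $|i-j|\le1$ we have $\rho_{ij}w_p\le C\sqrt{\rho_{ij}w_p}$. Multiplying by $\rho_{ij}$, summing and applying Cauchy–Schwarz completes the proof of (8).

*Step 3: return to the Faber–Schauder basis.* Define a norm by
$$\mathcal N(y)^2=\|y\|^2+\sum_kw_k\|D_ky\|_+^2 .$$
We have $\Lambda_k(j)\neq0$ for only one $k$ of each length $\ell_k\ge\ell_j$, and for none shorter. Hence $\sum_kw_k\Lambda_k(j)^2\le Cw_j$. Minkowski's inequality and Cauchy–Schwarz then give, for any $i$,
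$$\sum_kw_k\|D_ky\|_+^2\le C\Big(\sum_j\sqrt{w_j}\,\|\partial_jy\|_+\Big)^2\le C\sum_jw_j\big(1+(i-j)^2\big)\|\partial_jy\|_+^2 .$$
Taking $y=J_i$ and using (8), we get $\sum_iw_i^{-1}\mathcal N(J_i)^2\le C\kappa$.

Set $J_0=J_n=0$ and $\hat J_k=J_k-\frac12(J_{k-\ell_k/2}+J_{k+\ell_k/2})$. Then $J_j=\sum_k\hat J_k\Lambda_k(j)$, so $f=\sum_kD_k^*\hat J_k$. A given $J_i$ appears in at most two $\hat J_k$ of each length $\ell_k\le\ell_i$, and in no others. Summing a geometric series,
$$\sum_kw_k^{-1}\mathcal N(\hat J_k)^2\le C\kappa . \tag{9}$$

*Step 4: two correctors.* We expand by degree in the signs, as in the resolvent estimates of Landim, Quastel, Salmhofer and Yau (2004). Define
$$Y_1=\sum_k\frac{\sigma_k\hat J_k}{s_k},\qquad Y_2=\sum_{j\ne k}\sigma_j\sigma_k\,\frac{s_j}{s_k}\,\frac{D_j\hat J_k}{r_j+r_k}.$$
In $\mathcal LY_1$, the terms of degree zero, one and two in $\sigma$ are $-f$, $\mathcal SY_1$ and $-\mathcal SY_2$. Thus
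$$f=-\mathcal LY_1+\mathcal SY_1-\mathcal SY_2 .$$
The time integral of $\mathcal LY_1$ is a boundary term plus a martingale of variance $2t\mathcal D(Y_1)$. Lemma 5.4 therefore gives $\tau(f)\le C(\mathcal D(Y_1)+\mathcal D(Y_2))$.

By Lemma 5.5, the bound $s_k^{-2}\le C/w_k$ and (9),
$$\mathcal D(Y_2)\le2\sum_{j\neq k}\frac{s_j^2}{s_k^2}\,\mathbb E\frac{(D_j\hat J_k)^2}{r_j}\le C\sum_kw_k^{-1}\mathcal N(\hat J_k)^2\le C\kappa .$$

For $Y_1$, note that $r_k\le s_k|D_k\psi|+C\bar r_k$ and $|D_k^2\psi|\le C\ell_k$. By (6),
$$\|yD_k\psi\|\le\|D_k^*y\|+\|D_ky\|\le2\|D_ky\|+C\sqrt{\ell_k}\,\|y\| .$$
Since $s_k\sqrt{\ell_k}\le C\bar r_k$ and $s_k\le C\bar r_k\sqrt{w_k}$, it follows that $\mathbb E[r_ky^2]\le C\bar r_k\mathcal N(y)^2$. By (9),
$$\mathcal D(Y_1)=\sum_ks_k^{-2}\,\mathbb E[r_k\hat J_k^2]\le C\kappa .$$
This completes the proof of Theorem 5.2. ∎

## 6 Conclusions

Any non-constant periodic drift raises the Poincaré constant of the Faber–Schauder coefficients from one to order $T^2$, while their covariance stays bounded. For the Zig-Zag sampler, the remedy is to slow the coarse coefficients down, until every tent moves the path at the same peak speed. This saves a factor of order $\sqrt T/\log^2T$ over unit speeds, and no choice of speeds saves more.

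The results have the following limits.

(a) Theorem 5.2 is for a fixed mesh. It does not address refinement at fixed $T$, for which BGMS suggest slowing the fine levels.

(b) Its upper bounds concern linear functionals in stationarity, so burn-in is not included.

(c) We have not tracked how the constants depend on the drift, and so have not located the horizon at which the slowdown begins.

## Appendix A. Proof of Proposition 4.2

We combine a martingale decomposition, in the manner of Lu and Yau (1993), with a monotone coupling. Let $p_j(x,\cdot)$ be the density under $\mu$ of $x_j$ given $x_{j-1}=x$. It is proportional to $K(x,\cdot)\Phi_j$, where $\Phi_j(y)=K^{n-j}(y,v)$. Let $y_*=y_*(j,x)$ be its smallest mode.

**Lemma A.1.** *Uniformly in $n$, $j$ and $x$:*

(i) *If $|x-x'|\le2\pi$, then $p_j(x,\cdot)$ and $p_j(x',\cdot)$ can be coupled within distance $2\pi$.*

(ii) *We have $p_j\le C$, and $p_j(x,y+t)\le Ce^{-ct^2}p_j(x,y)$ whenever $t(y-y_*)\ge0$.*

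(iii) *If $|x-x'|\le2\pi$ and $|y-y'|\le2\pi$, then $p_j(x',y')\le e^{C(1+|y-y_*|)}p_j(x,y)$.*

*Proof.* By Lemma 2.2, $K$ is totally positive of order two. This property is preserved under composition (Karlin 1968). Hence
$$\frac{\Phi_j(y+2\pi)}{\Phi_j(y)}=\frac{K^{n-j}(y,v-2\pi)}{K^{n-j}(y,v)}$$
is non-increasing in $y$. For $x\le x'\le x+2\pi$ we obtain, in the likelihood ratio order,
$$p_j(x,\cdot)\preceq p_j(x',\cdot)\preceq p_j(x+2\pi,\cdot)\preceq p_j(x,\cdot-2\pi).$$
The quantile coupling proves (i).

The function $\zeta=(\log\Phi_j)'$ satisfies $\zeta(y+2\pi)\le\zeta(y)$. Also
$$\zeta'(y)=\mathbb E\,\partial_y^2\log K(y,Y)+\operatorname{Var}\big(\partial_y\log K(y,Y)\big)\ge-C, \tag{10}$$
where $Y\sim p_{j+1}(y,\cdot)$, or $Y=v$ if $j=n-1$. These two facts give $\zeta(y+t)\le\zeta(y)+C$ for all $t\ge0$. For $p=p_j(x,\cdot)$, it follows that
$$(\log p)'(y+t)\le(\log p)'(y)-t/h+C .$$
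Integrating away from the mode gives the decay in (ii). The bound $(\log p)''\ge-C$ gives $p(y_*)\le C$.

The densities $p_j(x,\cdot)$ thus have bounded variances, so (10) is also bounded above. Hence $|\partial_y\log p_j(x,y)|\le C|y-y_*|$. Finally, let $|x'-x|\le2\pi$ and $Y\sim p_j(x',\cdot)$. By (i) and (ii),
$$|\partial_{x'}\log p_j(x',y)|\le C\,\mathbb E|y-Y|\le C(1+|y-y_*|).$$
Integrating these two derivative bounds proves (iii). ∎

Let $\omega=1+|y-y_*|$. By (ii) and Fubini's theorem, under $p_j(x,\cdot)$,
$$\mathbb E|\phi-\phi(y_*)|\le C\,\mathbb E|\phi'|,\qquad \mathbb E\big[\omega|\phi-\phi(y_*)|\big]\le C\,\mathbb E\big[\omega|\phi'|\big]. \tag{11}$$
Applying the first inequality to $(\phi-\phi(y_*))^2$ gives $\operatorname{Var}\phi\le C\,\mathbb E\phi'^2$.

*Proof of Proposition 4.2.* By density, we may take $f$ smooth and compactly supported. Let $\mathbb E_j$ denote conditioning on $x_1,\dots,x_j$, and put $f_j=\mathbb E_jf$. Then
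$$\operatorname{Var}f=\sum_j\|f_j-f_{j-1}\|^2\le C\sum_j\|\partial_jf_j\|^2 .$$
It suffices to show that $\|\partial_jf_j\|\le C\sum_i\|\partial_if\|$ for each $j$.

Define $O_n=0$ and, for $j<n$,
$$O_j=\sup_{|y-x_j|\le2\pi}|f_j(x_{<j},y)-f_j(x_{\le j})|,\qquad A_j=\int_{x_j-2\pi}^{x_j+2\pi}Q_j(x_{<j},s)\,ds,$$
where $Q_j=(\mathbb E_j(\partial_jf)^2)^{1/2}$. We claim that
$$O_j\le CA_j+\mathbb E_jO_{j+1}. \tag{12}$$
This is immediate for $j=n-1$. Otherwise, use (i) to couple $Y\sim p_{j+1}(y,\cdot)$ with $x_{j+1}$. The difference in the definition of $O_j$ is the mean of
$$\big[f_{j+1}(x_{<j},y,Y)-f_{j+1}(x_{\le j},Y)\big]+\big[f_{j+1}(x_{\le j},Y)-f_{j+1}(x_{\le j+1})\big].$$
The second bracket is at most $O_{j+1}$ in absolute value. The first is the integral of $\partial_jf_{j+1}(x_{<j},s,Y)$ over $s$ between $x_j$ and $y$. By the Markov property, $\partial_jf_{j+1}=\mathbb E_{j+1}\partial_jf$. By (ii) and (iii), the law of $Y$ has a density relative to $p_{j+1}(s,\cdot)$ that is bounded in $L^2$. Cauchy–Schwarz now proves (12).

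Put $\omega_j=1+|x_j-y_*(j,x_{j-1})|$. Fubini's theorem, (ii), (iii) and Cauchy–Schwarz give
$$\mathbb E_{j-1}[\omega_jA_i]\le C\big(\mathbb E_{j-1}(\partial_if)^2\big)^{1/2}$$
for $i=j$. For $i>j$, apply this case to $\mathbb E_{i-1}A_i$ and use Cauchy–Schwarz once more. Iterating (12) therefore yields
$$\big\|\mathbb E_{j-1}[\omega_jO_j]\big\|\le C\sum_i\|\partial_if\| . \tag{13}$$

Finally, $\partial_{n-1}f_{n-1}=\partial_{n-1}f$, while for $j<n-1$,
$$\partial_jf_j=\mathbb E_j\partial_jf+\operatorname{Cov}\big(f_{j+1},\ \partial_j\log K(x_j,x_{j+1})\ \big|\ x_{\le j}\big).$$
The second argument of the covariance differs from its conditional mean by at most $C\omega_{j+1}$. Let $\phi(y)$ be the average of $f_{j+1}(x_{\le j},\cdot)$ over $[y,y+2\pi]$. Both $|f_{j+1}-\phi|$ and $|\phi'|$ are at most $O_{j+1}$. By (11), the covariance is at most $C\,\mathbb E_j[\omega_{j+1}O_{j+1}]$ in absolute value. Now (13) completes the proof. ∎

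## Appendix B. Proof of Lemma 5.5

For $z\in\mathbb R^m$, $m=2,3$, let $d(z)$ be the distance from $z$ to the set $\{(e,\dots,e):V'(e)=0\}$, capped at one. By Assumption 5.1, the points of this set are uniformly separated. We first show that
$$\Omega(x,y):=\inf_{a\in\mathbb R}\int_0^1\big|a+tV'(x+t(y-x))\big|\,dt\ \ge\ c\,d(x,y). \tag{14}$$

The function $\Omega$ is continuous and periodic, and vanishes only where $d$ does. Near a zero $(e,e)$, linearise $V'$. The bound then follows because
$$(z_1,z_2)\mapsto\inf_a\int_0^1|a+t((1-t)z_1+tz_2)|\,dt$$
is a norm. For large $|x-y|$, the function $tV'(x+t(y-x))$ exceeds $c$ on a set of measure at least $c$, and lies below $-c$ on another such set. Compactness covers the remaining region and proves (14).

Let $\Theta=\Lambda_k(U)V'(X_{hU})$ and $\varepsilon_k=\inf_a\mathbb E_U|a+\Theta|$. Then $r_k\ge c\,\bar r_k\varepsilon_k$.

Suppose $\ell_k=2$. One neighbour $j$ of $k$ has $\ell_j=4$, and (14) gives
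$$\varepsilon_k^{-1}\le C\,d(x_j,x_k)^{-1}. \tag{15}$$

Suppose $\ell_k\ge4$, and put $\bar\Theta=\mathbb E_U|\Theta|$. If $|a|\le\bar\Theta/2$, then $\mathbb E_U|a+\Theta|\ge\bar\Theta/2$. Otherwise $|a+\Theta|\ge\bar\Theta/4$ on the event $\{\Lambda_k(U)\le\bar\Theta/(4\|V'\|_\infty)\}$. Since $\Lambda_k(U)$ is uniform on $[0,1]$, we get $\varepsilon_k\ge c\,\bar\Theta^2$.

There are at least $\ell_k/8$ nodes $j\equiv2\pmod4$ with $|j-k|\le\ell_k/4$. For each of them, $\Lambda_k\ge1/4$ on $[j-1,j+1]$. Apply (14), with $a=0$, on the two cells next to each such node. This shows that $\bar\Theta$ is at least $c$ times the average of $d(x_{j-1},x_j,x_{j+1})$ over these nodes. By Jensen's inequality,
$$\varepsilon_k^{-1}\le C\operatorname*{avg}_j\ d(x_{j-1},x_j,x_{j+1})^{-2}. \tag{16}$$

All nodes appearing in (15) and (16) have $\ell\le4$. For $m=2,3$,
$$\int_{\mathbb R^m}\phi^2d^{\,1-m}\le C\int_{\mathbb R^m}\big(\phi^2+|\nabla\phi|^2\big).$$
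To see this, work on disjoint balls around the singular points, using Hardy's inequality for $m=3$ and the Hölder and Sobolev inequalities for $m=2$.

Apply this to $\phi=ye^{-\psi/2}$ in the relevant two or three variables, and integrate over the others. We have $\partial_j\phi=\frac12(\partial_jy-\partial_j^*y)e^{-\psi/2}$, and (6) gives $\|\partial_j^*y\|^2\le\|\partial_jy\|^2+C\|y\|^2$. The lemma follows. ∎
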